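# Random Noise Defense Raises the Cost of Black-Box Attacks from $d$ to $d^{4/3}$ Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Noise Defense (RND) perturbs every query to a classifier with secret Gaussian noise. Its existing analyses bound the convergence of particular attacks, which does not determine what the best attack costs. We determine the order of this cost in the dimension $d$. The classifier and the data distribution are arbitrary and unknown, except that benign inputs carry some Gaussian noise of their own. For fixed noise levels, a fixed $\ell_2$ budget and a small fixed tolerance, matching the best white-box perturbation takes $\Theta(d^{4/3})$ queries. The same task takes $\Theta(d)$ queries if the defender's noise is switched off, or if the attacker knows the data distribution. Our attack combines a global optimality theorem for a nonlinear Krylov method with a Langevin walk that enlarges the usable probing radius. Our lower bound holds for all adaptive attacks.

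## 1 Introduction

A deployed classifier can be attacked through its answers alone [2, 3]. Qin, Fan, Zha and Wu [1] studied a cheap countermeasure, RND, which evaluates the model at $x+\nu v$ for a fresh standard Gaussian vector $v$. They analyzed attacks that probe the model at per-coordinate scale $\mu$, and concluded that the ratio $\nu/\mu$ governs the strength of the defense.

That conclusion leaves two difficulties. **1)** A worse convergence bound for one attack does not exclude a better attack, and the attacker is free to choose $\mu$. **2)** Convergence to a stationary point does not show that an attack finds the adversarial examples that exist. One would like to know how many queries the *best* attack needs to find an almost *best* perturbation.

We answer this question for inputs with a noise floor, such as sensor noise. The floor may be any fixed positive fraction of $\nu$. Our contributions are as follows.

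- We give one attack that comes within any fixed tolerance of the white-box optimum, for every classifier, with $O(d^{4/3})$ queries. The exponent does not depend on the budget or the tolerance.
- We construct deterministic classifiers on which every adaptive attack needs $\Omega(d^{4/3})$ queries, even if it may query anywhere in $\mathbb R^d$.
- We show that the cost falls to $\Theta(d)$ without the defender's noise, and also when the attacker knows the data distribution.

## 2 Related Work

**Query-based attacks.** Most attacks estimate gradients from random probes [2, 4] or run a random search [3]. Randomized defenses are usually attacked by averaging [5]. Głuch and Urbanke [6] proved lower bounds for all attacks by counting the bits in the answers. For one hidden direction, such counting stops at order $d$.

**Black-box defenses.** Input noise was studied in [1, 7]. Later work perturbs hidden features [8] or reshapes scores [9, 10], with theory for specified families of attacks. Randomized smoothing [11] certifies that no adversarial example exists, whereas we study the cost of finding one that does. We know of no published superlinear lower bound for unrestricted attacks on RND, and no published matching attack.

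**Smoothed analysis and related techniques.** Our input model follows Spielman and Teng [12]. Kalai and Teng [13] showed that a random perturbation exposes high-order structure to low-order statistics. Cornacchia, Mikulincer and Mossel [14] proved this for Gaussian single-index models and juntas. Proposition 1 is a result of this kind for arbitrary bounded functions.

Diakonikolas et al. [15] use the fact that a Gaussian-smoothed function has few influential directions, and find them with exact queries. Carmon and Duchi [16] analyze randomized Krylov methods for quadratics on a ball. Our Hessian estimate is a short noisy power iteration [17, 18]. Our lower bound uses a van Trees type identity [19], and tracks the attacker's growing information in the spirit of [20].

## 3 Preliminaries

### 3.1 Black-Box Attacks on RND

Let $f:\mathbb R^d\to[0,1]$ be a measurable reward for the attacker. It may be the indicator of a wrong label, or a bounded score. Under RND, a query $x$ returns $f(x+\nu v)$, where $v\sim\mathcal N(0,I)$ is fresh and hidden. The expected reward is
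$$f_\nu(x)=\mathbb E f(x+\nu v).$$
An attack receives a benign input $x_0$, makes adaptive queries, and outputs $\hat\delta$ with Euclidean norm $|\hat\delta|\le R$. Its *regret* is
$$\mathbb E\Big[\max_{|\delta|\le R}f_\nu(x_0+\delta)-f_\nu(x_0+\hat\delta)\Big].$$
The quantity in brackets is nonnegative, so small regret means near-optimality on most inputs.

### 3.2 Benign Inputs and Query Complexity

**Assumption 1.** $x_0=\bar x+\sigma u$, where $\sigma>0$, the point $\bar x$ has an arbitrary distribution $\mathcal D$, and $u\sim\mathcal N(0,I)$ is independent of $\bar x$.

**Definition 1.** $Q(d)$ is the least $n$ such that a single attack with at most $n$ queries has regret at most $\epsilon$ for every $f$ and every $\mathcal D$. The attack knows only $d,\nu,\sigma,R,\epsilon$.

Throughout, $r=R/\nu>0$, $\sigma/\nu$ and $\epsilon>0$ are fixed as $d$ grows.

## 4 The Query Complexity of Random Noise Defense

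### 4.1 Theoretical Analysis of a Universal Attack

**Theorem 1.** *Under Assumption 1, $Q(d)\le Cd^{4/3}$, where $C$ depends only on $r$, $\sigma/\nu$ and $\epsilon$.*

The proof is in Sections A–D of the supplementary materials. We describe the attack with $\nu=1$.

Probing at scale $\mu$ raises the total noise variance to $1+\mu^2$. Once $\mu^2\gg d^{-1/2}$, the inputs reaching the model lie on a different thin shell, where $f$ may behave quite differently. Staying below this scale makes the usual gradient estimate cost $d^{3/2}$ queries. The attack avoids that cost in two stages.

**Finding a noisy adversarial example.** At a typical input, a bounded number of Hessian and gradient evaluations reveals every direction that matters within the budget. Running these evaluations with small probes gives a vector $h=\delta+\tau\xi$. Here $\delta$ is nearly optimal, but the Gaussian error $\tau\xi$ is far longer than the budget allows.

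**Removing the noise.** Given a feasible guess $y$, the attack runs Langevin ascent in $x$ on the advantage $f_1(x+h)-f_1(x+y)$, while raising $\mu^2$ to order $d^{-1/3}$. The advantage survives because, at typical points, a large Laplacian forces a large gradient. At the end of the walk, a cheaper gradient estimate points from $y$ toward $\delta$.

**Remark 1.** The exponent balances two costs. Reaching scale $\mu$ takes about $d^2\mu^4$ queries, and estimating a gradient there takes $d/\mu^2$. They agree at $\nu/\mu\asymp d^{1/6}$.

### 4.2 Theoretical Analysis of RND Against All Adaptive Attacks

For a smooth periodic $\psi:\mathbb R\to(0,1)$, let $\bar\psi=\psi*\mathcal N(0,1)$, and let $\phi$ be uniform on a period. Define
$$\epsilon_0(r)=\sup_\psi\ \mathbb E\Big[\max_{|s|\le r}\bar\psi(\phi+s)-\bar\psi(\phi)\Big].$$
The choice $\psi=\frac12+\frac14\cos$ gives $\epsilon_0(r)\ge\min(r,1)/25$. A function of period $r$ that is near $1$ on an interval of length $\sqrt r$, and near $0$ elsewhere, shows that $\epsilon_0(r)\to1$ as $r\to\infty$.

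**Theorem 2.** *If $\epsilon<\epsilon_0(r)$, then $Q(d)\ge cd^{4/3}$ for all large $d$, where $c>0$ depends only on $r$, $\sigma/\nu$ and $\epsilon$. This holds even for $\{0,1\}$-valued $f$ and point masses $\mathcal D$.*

The proof is in Section E. The hard classifier has one secret adversarial direction, whose effect fades slowly with the distance from $\bar x$. Large probes are useless until the attacker learns something about $\bar x$, and the slow fading makes that expensive.

### 4.3 Where the Protection Comes From

**Theorem 3.** *Let $\epsilon<\epsilon_0(r)$, and keep the same definition of regret. The query complexity is $\Theta(d)$ in each of the following cases:*

1. *a query $x$ returns $f(x)$ without noise;*
2. *queries are answered by RND, but the attack may depend on $\mathcal D$.*

*The upper bounds hold for every $\epsilon>0$.*

The proof is in Section F. In case 2, the attacker needs only one sample from a denoising posterior of the data. Thus **RND multiplies the minimax attack cost by $\Theta(d^{1/3})$, and this gain depends on the attacker not knowing the data distribution.**

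### 4.4 Discussion and Limitations

The results fix the dependence on $d$, with no logarithmic gap. They do not give the optimal dependence on the other parameters. The constant in Theorem 1 comes from nested pigeonhole arguments and is enormous, so we make no claim about practical query counts. Theorem 2 is a minimax statement and does not certify a given network. Budgets with $R/\nu$ growing in $d$, including the usual $\ell_\infty$ setting, are not covered.

## 5 Conclusion

On inputs with a noise floor, near-optimal attacks on RND cost $\Theta(d^{4/3})$ queries. The defense therefore gives a polynomial slowdown against all attacks for some classifiers, and no classifier raises the exponent further.

## References

[1] Z. Qin, Y. Fan, H. Zha, B. Wu. Random noise defense against query-based black-box attacks. NeurIPS 2021.

[2] A. Ilyas, L. Engstrom, A. Athalye, J. Lin. Black-box adversarial attacks with limited queries and information. ICML 2018.

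[3] M. Andriushchenko, F. Croce, N. Flammarion, M. Hein. Square attack. ECCV 2020.

[4] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. Found. Comput. Math., 2017.

[5] A. Athalye, N. Carlini, D. Wagner. Obfuscated gradients give a false sense of security. ICML 2018.

[6] G. Głuch, R. Urbanke. Query complexity of adversarial attacks. ICML 2021.

[7] J. Byun, H. Go, C. Kim. On the effectiveness of small input noise for defending against query-based black-box attacks. arXiv:2101.04829.

[8] Q. H. Nguyen et al. Understanding the robustness of randomized feature defense against query-based adversarial attacks. arXiv:2310.00567.

[9] Y. Fu, Z. Guo, J. Luo. Dashed line defense. arXiv:2602.08679.

[10] A. Javeri, J. Hezareh, R. Shahdaei, A. Sadeghzadeh. Mitigating black-box score-based query attacks via gradient confusion. arXiv:2610.17382.

[11] J. Cohen, E. Rosenfeld, Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML 2019.

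[12] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM, 2004.

[13] A. Kalai, S.-H. Teng. Decision trees are PAC-learnable from most product distributions. arXiv:0812.0933.

[14] E. Cornacchia, D. Mikulincer, E. Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.

[15] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostically learning multi-index models with queries. FOCS 2024.

[16] Y. Carmon, J. Duchi. Analysis of Krylov subspace solutions of regularized nonconvex quadratic problems. NeurIPS 2018.

[17] M. Hardt, E. Price. The noisy power method. NeurIPS 2014.

[18] B. Huang et al. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS 2021.

[19] R. Gill, B. Levit. Applications of the van Trees inequality. Bernoulli, 1995.

[20] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

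[21] A. Dembo, T. Cover, J. Thomas. Information theoretic inequalities. IEEE Trans. Inf. Theory, 1991.

[22] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.

---

# Supplementary Materials

## A Notations and Three Lemmas

**Notations.** Rescale so that $\nu=1$ and $R=r$. Put $g_t=f*\mathcal N(0,(1+t)I)$ and $g=g_0$. Let $\mathrm{OPT}=\max_{|\delta|\le r}g(x_0+\delta)$.

In Sections A–D we condition on $\bar x$, so that $x_0\sim\mathcal N(\bar x,\sigma^2I)$. Constants do not depend on $d$, $f$ or $\bar x$, and limits as $d\to\infty$ are uniform in $f$ and $\bar x$. For a tensor $T$, let $|T|$ be its Frobenius norm and $\|T\|$ its maximum on tuples of unit vectors.

The tensor $D^jg(x)$ is the $j$th Hermite coefficient of $f(x+\cdot)$, so Parseval gives $\sum_j|D^jg(x)|^2/j!\le1$. Also $\partial_tg_t=\frac12\Delta g_t$, and a partial trace increases a Frobenius norm by a factor of at most $\sqrt d$. Hence, for $t\ge0$,
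$$|D^jg_t|\le\sqrt{j!},\qquad |\partial_t^mD^jg_t|\le d^{m/2}\sqrt{(j+2m)!}.\tag{1}$$
In particular, $g_t$ equals its Taylor series everywhere.

We use the Gaussian Poincaré and concentration inequalities [22] freely. Call $Z\ge0$ *$c$-sub-Gaussian* under $\mathbb Q$ if $\mathbb E_{\mathbb Q}e^{Z^2/c^2}\le2$. The variational formula for relative entropy then gives, for every $\mathbb P$,
$$\mathbb E_{\mathbb P}Z\le c\sqrt{\mathrm{KL}(\mathbb P\|\mathbb Q)+1}.\tag{2}$$

**Lemma 1 (stability).** *Fix $x$ and $t,\tau,\rho\ge0$. For $\xi\sim\mathcal N(0,I)$, let*
$$\mathrm{dev}(x,t,\tau)=\sup_{|z|\le\rho}\sum_{j=0}^1\big|D^jg_t(x+z+\tau\xi)-D^jg_t(x+z)\big|.$$
*Then $\big(\mathrm{dev}-C_\rho(\tau+\tau^2\sqrt d)\big)_+$ is $C_\rho\tau$-sub-Gaussian.*

*Proof.* By (1), $\mathrm{dev}$ is $C\tau$-Lipschitz in $\xi$, so it suffices to bound its mean. Since $\mathbb E D^jg_t(x+\tau\xi)=D^jg_{t+\tau^2}(x)$, Poincaré and (1) give
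$$\mathbb E|D^jg_t(x+\tau\xi)-D^jg_t(x)|\le\tau\sqrt{(j+1)!}+\tau^2\sqrt d\sqrt{(j+2)!}.$$
Expand in $z$ and sum the Taylor series. ∎

**Lemma 2 (Laplacian and gradient).** *Let $X\sim\mathcal N(\bar x,s^2I)$ with $s\ge\sigma$, and let $t\ge0$. Then*
$$\sup_{|z|\le r}\Big|\Delta g_t(X+z)-s^{-2}\langle X-\bar x,\nabla g_t(X+z)\rangle\Big|$$
*is $C$-sub-Gaussian, with $C=C(r,\sigma)$.*

*Proof.* Write $g_t=\tilde g*\mathcal N(0,I/2)$, where $|D^j\tilde g|\le2^{j/2}\sqrt{j!}$. Take $v\sim\mathcal N(0,I/2)$ independent of $X$, and set
$$Y=X+v,\qquad V=2v-(X-\bar x)/s^2.$$
These Gaussian vectors are uncorrelated, hence independent. By integration by parts in $v$, the expression inside the absolute value equals $\mathbb E[\langle\nabla\tilde g(Y+z),V\rangle\mid X]$. Moreover,
$$\sup_{|z|\le r}|\langle\nabla\tilde g(Y+z),V\rangle|\le\sum_{j\ge0}\frac{r^j}{j!}\big|D^{j+1}\tilde g(Y)(V,\cdot,\dots,\cdot)\big|.$$
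Given $Y$, the right side has bounded mean and bounded Lipschitz constant in $V\sim\mathcal N(0,(2+s^{-2})I)$. It is therefore $C$-sub-Gaussian. Jensen's inequality finishes the proof. ∎

A *probe* $\mathrm{pr}(x,t,\omega)$ returns $\nabla g_t(x)+\omega\xi$, with a fresh $\xi\sim\mathcal N(0,I)$.

**Lemma 3 (simulating a probe).** *With $\lceil1/(t\omega^2)\rceil$ RND queries, one can produce a vector whose relative entropy with respect to $\mathrm{pr}(x,t,\omega)$ is at most $4t$.*

*Proof.* Query $x+\sqrt t\,u$ with $u\sim\gamma:=\mathcal N(0,I)$. Given the answer $Y$, draw a sign $e$ with mean $2Y-1$, and set $W=eu$. Then $m:=\mathbb EW=2\sqrt t\,\nabla g_t(x)$. The density of $W$ with respect to $\gamma$ is
$$1+g(x+\sqrt t\,w)-g(x-\sqrt t\,w).$$
By Poincaré, $\mathrm{KL}(W\|\gamma)\le\chi^2(W\|\gamma)\le4t$. Centering $W$ lowers this relative entropy by $|m|^2/2$.

For independent copies $W_i$, the Shannon–Stam inequality [21] says that $n^{-1/2}\sum_{i\le n}W_i$ has differential entropy at least that of $W$. The two have the same covariance, so
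$$\mathrm{KL}\Big(n^{-1/2}\sum_{i\le n}(W_i-m)\,\Big\|\,\gamma\Big)\le4t.$$
Output $\sum_iW_i/(2n\sqrt t)$ plus independent Gaussian noise of variance $\omega^2-1/(4nt)$ per coordinate. ∎

We analyze the attack with exact probes. By the chain rule and Pinsker's inequality, simulating them changes the regret by at most
$$\Big(2\sum_{\text{probes}}t\Big)^{1/2}.\tag{3}$$

## B Local Derivatives Capture the Global Optimum

Write $T_j=D^jg(x_0)$ and $H=T_2$. Fix an integer $K\ge2$. Given $x_0$, define random vectors recursively. Let $z^{(0)}=H^3\zeta$ with $\zeta\sim\mathcal N(0,I)$, and let
$$z^{(i+1)}=\sqrt2\,z_0+\sum_{j=0}^{K-1}e_j\,T_{j+1}(\cdot,z_{j1},\dots,z_{jj}).\tag{4}$$
Here all the $z$'s on the right are independent copies of $z^{(i)}$, and the $e_j$ are independent signs. By (1), each moment of $|z^{(i)}|$ is bounded by a constant.

Put $A_i=\mathbb E[z^{(i)}z^{(i)\top}\mid x_0]$ and $P_i=(I+A_i)^{-1}$. Viewing $T_{j+1}$ as a $d\times d^j$ matrix,
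$$A_0=H^6,\qquad A_{i+1}=2A_i+\sum_{j=0}^{K-1}T_{j+1}A_i^{\otimes j}T_{j+1}^\top.\tag{5}$$
Thus $I\succeq P_0\succeq P_1\succeq\cdots\succeq0$. The matrix $P_i$ acts as a soft projection onto the directions not yet found.

**Proposition 1.** *There are $K$ and $b$, depending only on $r,\sigma,\epsilon$, such that*
$$\mathbb E\sup_{|\delta|\le r}\big|g(x_0+\delta)-g(x_0+(I-P_b)\delta)\big|\le\epsilon.$$

*Proof.* Let $T[M]$ denote $T$ with the matrix $M$ applied to its first argument. Define $T[M,M']$ likewise for the first two arguments. By Taylor expansion, the supremum is at most
$$\sum_{j=1}^K\frac{jr^j}{j!}\|T_j[P_b]\|+2\sum_{j>K}\frac{r^j}{\sqrt{j!}}.$$
Choose $K$ so that the second term is at most $\epsilon/2$. Let
$$N_j(b)=\mathbb E\|T_j[P_b^{1/2}]\|.$$
This is nonincreasing in $b$, and it bounds $\mathbb E\|T_j[P_b]\|$. It remains to prove that $N_j(b)\to0$ as $b\to\infty$, uniformly in $d,f,\bar x$, for each $j\le K$.

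By (5), $A_b\succeq2^{b-1}T_1T_1^\top$ and $A_b\succeq2^bH^6$. These give $N_1(b)^2\le2^{1-b}$ and $N_2(b)^2\le2^{-b/3}$.

Now assume the claim for some $j$ with $2\le j<K$. Write $S=T_{j+1}$ and fix $\eta\in(0,1)$. We first consider any two levels $a<b$ with
$$\mathbb E|S[P_a-P_b]|^2\le\eta^2.\tag{6}$$

*Step 1: a nearby input with the same law.* Write $x_0=\bar x+\sigma u$. Take an independent standard Gaussian $\tilde u$, and put $u_t=u\cos t+\tilde u\sin t$. For each $t$, the vectors $u_t$ and $\dot u_t$ are independent standard Gaussians. Primes will denote quantities evaluated at $\bar x+\sigma u_t$, for some $t\in(0,1)$.

Let $\Psi(u)=D^jg(\bar x+\sigma u)$, and let $\mathcal L=\Delta-\langle u,\nabla\rangle$. Then
$$\frac{d^2}{dt^2}\Psi(u_t)=\big(D^2\Psi(\dot u_t,\dot u_t)-\Delta\Psi\big)+\mathcal L\Psi.$$
The first term has mean square $2\mathbb E|D^2\Psi|^2$. By Hermite expansion, the second has mean square $\mathbb E|D^2\Psi|^2+\mathbb E|D\Psi|^2$. Both are bounded by (1). Therefore $Y=(T_j'-T_j)/(\sigma t)$ satisfies
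$$Y=S(\dot u_0,\cdot,\dots,\cdot)+O(t)=S'(\dot u_t,\cdot,\dots,\cdot)+O(t),\tag{7}$$
with errors measured in Frobenius norm in $L^2$.

In the same way, $|T_i'-T_i|=O(t)$ in $L^2$ for every $i\le K$. The matrix $A_a$ is a fixed sum of contractions of these bounded tensors. So the resolvent identity gives
$$\big(\mathbb E\|P_a'-P_a\|^2\big)^{1/2}\le C_at.\tag{8}$$

*Step 2: two arguments not yet found.* Use $P_b$ to bound the term $T_j$ of $Y$, and $P_b'$ to bound the term $T_j'$. Since the tensors are symmetric,
$$\mathbb E\|Y[P_b,P_b']\|\le2N_j(b)/(\sigma t).$$
We now make three replacements.

- Replacing $P_b$ by $P_a$ costs at most $\eta+Ct$. This follows from (6), the first form of (7), and the independence of $\dot u_0$ from $u$.
- Replacing $P_b'$ by $P_a'$ costs the same, by the second form of (7).
- Replacing $P_a'$ by $P_a$ costs at most $C_at$, by (8) and Cauchy–Schwarz.

Applying (7) once more,
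$$\mathbb E\big\|S(\dot u_0,\cdot,\dots,\cdot)[P_a,P_a]\big\|\le2\eta+C_at+2N_j(b)/(\sigma t).$$
Choose $t=t(a)$ with $C_at\le\eta$. By induction, there is a uniform $b(a)$ such that the last term is at most $\eta$ for $b\ge b(a)$.

Condition on $x_0$ and fix unit vectors attaining $\|S[P_a,P_a]\|$. Since $j+1\ge3$, some argument carries no matrix. Substituting $\dot u_0$ in that argument gives expected absolute value $\sqrt{2/\pi}\,\|S[P_a,P_a]\|$. Hence $\mathbb E\|S[P_a,P_a]\|\le C\eta$. By (6),
$$\mathbb E\|S[P_b,P_a]\|\le C\eta.$$

*Step 3: one argument not yet found.* Write $I=P_a+(I-P_a)$ in the last $j$ arguments and telescope:
$$\|S[P_b]\|\le j\|S[P_b,P_a]\|+\big\|P_bS(I-P_a)^{\otimes j}\big\|_{\rm op}.$$
We have $I-P_a=A_a^{1/2}M$ with $\|M\|\le1$. Also, (5) gives $A_b\succeq2^{b-a-1}SA_a^{\otimes j}S^\top$, and $P_bA_bP_b\preceq I$. So the last norm is at most $2^{-(b-a-1)/2}$. Enlarge $b(a)$ to make this at most $\eta$.

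Finally, $\|S[P_b^{1/2}]\|^2\le|S|\,\|S[P_b]\|$. We conclude that $N_{j+1}(b)\le C\sqrt\eta$ whenever (6) holds and $b\ge b(a)$. Here $C$ does not depend on $a$, $b$ or $\eta$.

*Step 4: choosing the levels.* Let $a_0=0$ and $a_{i+1}=b(a_i)$. The numbers $\Phi(a)=\mathbb E\langle S,S[P_a]\rangle$ are nonincreasing and lie in $[0,(j+1)!]$. Since $0\preceq P_a-P_b\preceq I$,
$$\mathbb E|S[P_a-P_b]|^2\le\Phi(a)-\Phi(b).$$
Thus (6) holds for some pair $(a_i,a_{i+1})$ with $i<n:=\lceil(j+1)!/\eta^2\rceil$. By monotonicity, $N_{j+1}(a_n)\le C\sqrt\eta$. The level $a_n$ does not depend on $d,f,\bar x$, which completes the induction. ∎

## C Stage One: A Noisy Adversarial Example

**Proposition 2.** *There is a constant $J$ and a procedure that makes $O(1)$ probes, each with $t=d^{-13/24}$ and cost $\lceil d^{4/3}\rceil$, and outputs vectors*
$$h_l=\delta_l+\tau_l\xi_l,\qquad l=1,\dots,J.$$
*Each $\tau_l=o(d^{-1/3})$ is deterministic, and each $\xi_l\sim\mathcal N(0,I)$ is independent of $x_0$. For large $d$,*
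$$\mathbb E\max_{l:\,|\delta_l|\le r}g(x_0+\delta_l)\ge\mathbb E\,\mathrm{OPT}-4\epsilon.$$

The attacker sees only $h_l$, and not its decomposition.

*Proof.* Set $\mu=d^{-13/48}$ and $\omega=d^{-19/48}$. Abbreviate $\mathrm{pr}(h)=\mathrm{pr}(x_0+h,\mu^2,\omega)$. By (1), changing $t$ by $O(\mu^2)$ changes any fixed derivative of $g_t$ by $O(d^{-1/24})$.

Call $h=\tilde z+\tau\xi$ a *hint* for a random vector $z$ if:

- $|\tilde z-z|\to0$ in probability;
- $\tau\le d^{-3/8}(\log d)^{O(1)}$ is deterministic;
- $\xi\sim\mathcal N(0,I)$ is a linear combination of probe noises, with coefficients that are deterministic up to independent signs.

In particular, $\xi$ is independent of $x_0$. Hints built from disjoint probes can be combined linearly.

*A hint for $H^3\zeta$.* Let $k_0=\zeta$. For $j=0,1,2$, let $a_j=d^{-(13-6j)/48}$ and
$$k_{j+1}=\frac{\mathrm{pr}(a_jk_j)-\mathrm{pr}(-a_jk_j)}{2a_j}=m_{j+1}+\frac{\omega}{\sqrt2\,a_j}\zeta_{j+1}.$$
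Here $\zeta_{j+1}$ is the fresh normalized probe noise, so it is independent of $(x_0,m_{j+1})$.

The vector $m_1$ is the odd part of $\zeta\mapsto\nabla g_{\mu^2}(x_0+\mu\zeta)/\mu$. Its first Hermite component is $D^2g_{2\mu^2}(x_0)\zeta$. Its higher components have $L^2$ norm $O(\mu)$, because its second derivative is $O(\mu)$. Hence $m_1=H\zeta+o_P(1)$.

For $j=1,2$, we have $a_jk_j=a_jm_j+\mu\zeta_j/\sqrt2$. Poincaré in $\zeta_j$ gives
$$m_{j+1}=\frac{\nabla g_{3\mu^2/2}(x_0+a_jm_j)-\nabla g_{3\mu^2/2}(x_0-a_jm_j)}{2a_j}+O_P(\mu/a_j).$$
Since $a_j\to0$ and $\mu/a_j\to0$, this equals $Hm_j+o_P(1)$. As $\omega/a_2=d^{-3/8}$, the vector $k_3$ is a hint for $H^3\zeta$.

*Hints for contractions.* Let $h_1,\dots,h_j$ be hints, built from disjoint probes, for vectors $z_1,\dots,z_j$ that are bounded in probability. With $s=1/\log d$, form
$$(2s)^{-j}\sum_{e\in\{\pm1\}^j}e_1\cdots e_j\ \mathrm{pr}\Big(s\sum_le_lh_l\Big).$$
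Lemma 1 is uniform over bounded offsets. So the mean part of each probe is $\nabla g(x_0+s\sum_le_l\tilde z_l)+O_P(d^{-1/24})$. By Taylor expansion, the displayed vector is a hint for $T_{j+1}(\cdot,z_1,\dots,z_j)$. Following (4), we obtain a hint for $z^{(b)}$ from $O(1)$ probes.

*The list.* Take $K,b$ from Proposition 1. Let $\delta^*$ attain $\mathrm{OPT}$, and put $\delta^\circ=(I-P_b)\delta^*=A_bP_b\delta^*$. Then $|\delta^\circ|\le r$ and $\mathbb Eg(x_0+\delta^\circ)\ge\mathbb E\,\mathrm{OPT}-\epsilon$. For conditionally independent copies $z_1,\dots,z_m$ of $z^{(b)}$,
$$\mathbb E\Big|\frac1m\sum_i\langle z_i,P_b\delta^*\rangle z_i-\delta^\circ\Big|^2\le\frac{r^2\,\mathbb E|z^{(b)}|^4}{m}.$$

Let $\eta=\min(1,\epsilon/(2r))$. We can therefore choose a constant $m$ and a finite grid $\mathcal C\subset\mathbb R^m$, containing $0$, with the following property. With probability at least $1-\epsilon$, some $c\in\mathcal C$ satisfies
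$$\Big|\sum_ic_iz_i-(1-\eta)\delta^\circ\Big|\le\eta r/2.$$
For each $c\in\mathcal C$, output the corresponding combination of hints for the $z_i$. Its signal part is $\sum_ic_i\tilde z_i$. For large $d$, with probability at least $1-2\epsilon$, one signal part lies within $\eta r$ of $(1-\eta)\delta^\circ$. That vector is feasible and is within $\epsilon$ of $\delta^\circ$. Since $g$ is $1$-Lipschitz and takes values in $[0,1]$, the claim follows. ∎

## D Stage Two and the Proof of Theorem 1

Fix $\theta\in(0,1)$, an integer $N$, and a small absolute constant $\lambda>0$. Set
$$\kappa=d^{-1/3},\qquad M=\lfloor\theta d^{1/3}\rfloor,\qquad t_i=M\kappa^2(i/M)^{2/3},\qquad\omega=\kappa/(\sqrt2\lambda).$$
Given a vector $h$, start from $y_1=0$. Round $k=1,\dots,N$ has three steps.

1. Set $X_1=x_0$. For $1\le i<M$, set
$$X_{i+1}=X_i+\lambda\big[\mathrm{pr}(X_i+h,t_i,\omega)-\mathrm{pr}(X_i+y_k,t_i,\omega)\big].$$
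2. Draw $s$ uniformly from $[0,1]$, and let $p_k=\mathrm{pr}\big(X_M+y_k+s(h-y_k),\,t_M,\,d^{-1/2}\big)$.
3. Let $y_{k+1}$ be the projection of $y_k+rN^{-1/2}p_k$ onto the ball of radius $r$.

Since $\sum_i1/t_i\le3/\kappa^2$, step 1 costs $O(d^{4/3})$ queries. Step 2 costs $O(d^{4/3}/\theta)$. The parameters $t$ of the probes in one round sum to at most $2M^2\kappa^2\le2\theta^2$.

**Proposition 3.** *Let $h=\delta+\tau\xi$, where $|\delta|\le r$, $\tau=o(d^{-1/3})$ is deterministic, and $\xi\sim\mathcal N(0,I)$ is independent of $x_0$. The vector $\delta$ may depend on both $x_0$ and $\xi$. Let $\mathcal G$ be the $\sigma$-field of everything before round 1, including $x_0,\delta,\xi$. Then*
$$\frac1N\sum_{k=1}^N\mathbb E[g(x_0+y_k)\mid\mathcal G]\ge g(x_0+\delta)-\frac{2r}{\sqrt N}-\varrho,$$
*where $\varrho\ge0$ and $\mathbb E\varrho\le C(r,\sigma)\,\theta+o(1)$.*

*Proof.* Fix a round and write $y=y_k$. Let $\mathcal F_i$ be the history up to $X_i$. Define
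$$F_t(x)=g_t(x+h)-g_t(x+y),\qquad U_i=F_{t_i}(X_i),\qquad G_i=\nabla F_{t_i}(X_i).$$
Then $X_{i+1}=X_i+\lambda G_i+\kappa\zeta_i$, with fresh standard Gaussians $\zeta_i$. Put $V=\sum_{i<M}\mathbb E|G_i|^2$.

*Step 1: comparison with a walk without drift.* Let $\mathbb P$ be the true law. Let $\mathbb Q$ be the law in which the drifts $\lambda G_i$ of this round are removed. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\lambda^2V/(2\kappa^2).\tag{9}$$
Under $\mathbb Q$, the point $X_i\sim\mathcal N(\bar x,\sigma_i^2I)$ is independent of $\xi$, where $\sigma_i^2=\sigma^2+(i-1)\kappa^2$.

Apply Lemma 2 to $X_i$ with offset $y$, and to $X_i+\tau\xi$ with offset $\delta$. Subtracting,
$$\big|\Delta F_{t_i}(X_i)-\sigma_i^{-2}\langle X_i-\bar x,G_i\rangle\big|\le Z+Z'+C\big(\tau|\xi|+\tau^2|X_i-\bar x|\big),$$
where $Z,Z'$ are the two suprema in that lemma. Now use Gaussian concentration of $|\xi|$ and $|X_i-\bar x|$, together with $|G_i|\le2$ and $\tau\sqrt d\le d^{1/6}$. We obtain the pointwise bound
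$$|\Delta F_{t_i}(X_i)|\le C\sqrt d\,|G_i|+Cd^{1/6}+Z_i.\tag{10}$$
Here $Z_i$ is a function of $(X_i,\xi)$ that is $C$-sub-Gaussian under $\mathbb Q$. By (2) and (9),
$$\mathbb E_{\mathbb P}Z_i\le Cd^{1/3}(1+\sqrt V).$$

*Step 2: the advantage survives.* Let $q_i=t_{i+1}-t_i+\kappa^2$. Averaging over $\zeta_i$ gives exactly
$$\mathbb E[U_{i+1}\mid\mathcal F_i]=F_{t_i+q_i}(X_i+\lambda G_i).$$
Expand to second order in space and time. By (1), the right side is at least
$$U_i+\lambda|G_i|^2+\tfrac12q_i\Delta F_{t_i}(X_i)-C_0\big(\lambda^2|G_i|^2+dq_i^2\big),$$
with $C_0$ absolute. Take $\lambda=1/(4C_0)$. Insert (10), and use $Cq_i\sqrt d\,|G_i|\le\lambda|G_i|^2/4+C'dq_i^2$. This yields
$$\mathbb E[U_{i+1}\mid\mathcal F_i]\ge U_i+\tfrac\lambda2|G_i|^2-\ell_i,\qquad\ell_i=C\big(dq_i^2+q_id^{1/6}+q_iZ_i\big).$$

We have $\sum_iq_i\le2\theta d^{-1/3}$. Also $q_i\le2\kappa^2(M/i)^{1/3}$, so $\sum_idq_i^2\le12\theta$. Therefore
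$$\mathbb E\sum_i\ell_i\le C\theta(1+\sqrt V).$$
Since $|U_i|\le1$, summing the one-step inequalities gives $\lambda V/2\le2+C\theta(1+\sqrt V)$. Hence $V\le C$, and
$$\mathbb E[U_M\mid\mathcal F_1]\ge U_1-\mathbb E\Big[\sum_i\ell_i\,\Big|\,\mathcal F_1\Big],\qquad\mathbb E\sum_i\ell_i\le C\theta.\tag{11}$$

*Step 3: replacing $h$ by $\delta$.* Use Lemma 1 with $\rho=r$. Since $t_1\sqrt d\le d^{-1/18}$,
$$U_1=g(x_0+\delta)-g(x_0+y)+o_{L^1}(1).$$
At $X_M$, apply Lemma 1 under $\mathbb Q$, conditionally on $X_M$, and transfer it to $\mathbb P$ by (2) and (9). Uniformly in $s\in[0,1]$,
$$\mathbb E_{\mathbb P}\,\mathrm{dev}(X_M,t_M,s\tau)\le C(\tau+\tau^2\sqrt d+\tau d^{1/3})=o(1).$$
So, up to $o_{L^1}(1)$, the conditional mean $\mathbb E[\langle p_k,\delta-y\rangle\mid\mathcal F_M]$ equals
$$\int_0^1\big\langle\nabla g_{t_M}(X_M+y+s(\delta-y)),\delta-y\big\rangle\,ds=g_{t_M}(X_M+\delta)-g_{t_M}(X_M+y).$$
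By the same bound, this is $U_M+o_{L^1}(1)$. Combining with (11),
$$\mathbb E[\langle p_k,\delta-y_k\rangle\mid\mathcal G]\ge\mathbb E[g(x_0+\delta)-g(x_0+y_k)\mid\mathcal G]-\varrho_k,\tag{12}$$
where $\varrho_k\ge0$ and $\mathbb E\varrho_k\le C\theta+o(1)$.

*Step 4: summing over rounds.* With $\beta=r/\sqrt N$,
$$|y_{k+1}-\delta|^2\le|y_k-\delta|^2-2\beta\langle p_k,\delta-y_k\rangle+\beta^2|p_k|^2.$$
Also $\mathbb E[|p_k|^2\mid\mathcal G]\le2$. Telescoping bounds the average of the left sides of (12) by $2r/\sqrt N$. Take $\varrho=\frac1N\sum_k\varrho_k$. ∎

**Proof of Theorem 1.** Run the procedure of Proposition 2. Then run stage two on every $h_l$, with $N=\lceil4r^2/\epsilon^2\rceil$. This gives $JN$ feasible candidates. With $O(1)$ further queries at each, select one whose value is within $\epsilon$ of the best in expectation.

For the analysis, apply Proposition 3 with $\delta_l\mathbf 1\{|\delta_l|\le r\}$ in place of $\delta_l$. This does not change the run on the event $|\delta_l|\le r$. Including the simulation error (3), the regret is at most
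$$6\epsilon+CJ\theta+2\theta\sqrt{JN}+o(1).$$
The constants $C,J,N$ do not depend on $\theta$. So a small constant $\theta$ gives regret at most $7\epsilon$ for large $d$, with $O(d^{4/3})$ queries. Replace $\epsilon$ by $\epsilon/7$. For the finitely many remaining dimensions, search a grid in the ball. ∎

## E Proof of Theorem 2

**The hard instance.** Let $\chi(s)=1/(1+e^{s-B})$. Since $\epsilon<\epsilon_0(r)$, we can choose $B$ and $\psi$ with
$$\chi(0)\,\mathbb E\Big[\max_{|s|\le r}\bar\psi(\phi+s)-\bar\psi(\phi)\Big]>\epsilon.\tag{13}$$
Constants may now depend on $B$ and $\psi$. Note that $|\chi'|\le\chi$, that $s\chi(s)\le C$, and that $a\le\psi\le1-a$ for some $a>0$.

Put $L=d^{2/3}$. Draw independently $\bar x\sim\mathcal N(0,d^2I)$, $w\sim\mathcal N(0,I/d)$, $b\sim\mathcal N(0,d^{7/6})$, and a uniform phase $\phi$. Let $\mathcal D$ be the point mass at $\bar x$, and let
$$f(y)=\psi(\langle w,y\rangle+\phi)\ \chi\!\left(\frac{|y-\bar x|^2-(1+\sigma^2)d-b}{L}\right).$$

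It suffices to bound the average regret when a query $x$ returns a Bernoulli bit of mean $g(x)$. To see this, consider the deterministic classifiers
$$f^{(m)}(y)=\mathbf 1\{\mathrm{frac}(my_1)<f(y)\}.$$
Each $f$ is Lipschitz, so $f^{(m)}*\mathcal N(0,I)\to g$ uniformly as $m\to\infty$. For fixed $d$ and $n$, the average regrets then converge by dominated convergence.

**Recentering.** With $x_0=\bar x+\sigma u$,
$$f(x_0+z)=\psi(\langle w,z\rangle+\phi')\,\chi(\Theta(z)),\qquad\Theta(z)=\frac{|z|^2+2\sigma\langle u,z\rangle-d-b'}{L}.$$
Here $\phi'=\phi+\langle w,x_0\rangle$, taken modulo the period, and $b'=b-\sigma^2(|u|^2-d)$.

Compare the law of $(u,w,\phi',b',x_0)$ with the product law in which $\phi'$ is uniform, $b'\sim\mathcal N(0,d^{7/6})$ and $x_0\sim\mathcal N(0,d^2I)$. The relative entropy is $\sigma^2/(2d)+\sigma^4d^{-1/6}=o(1)$. We may therefore use the product law and treat $x_0$ as part of the attacker's coins. From now on, queries are written as offsets $x$ from $x_0$.

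**Information in one answer.** Let $p(x)=g(x_0+x)$ and $\Gamma(x)=\mathbb E_v\chi(\Theta(x+v))$. Then $p(1-p)\ge a^2\Gamma$. Differentiating in the secrets gives
$$\nabla_up=\frac{2\sigma}{L}\,\mathbb E_v[\psi\chi'\,(x+v)],\qquad\nabla_wp=\mathbb E_v[\psi'\chi\,(x+v)].$$
Bessel's inequality gives $|\mathbb E[k(v)v]|^2\le\mathbb Ek(v)^2$ for any scalar function $k$. So both expectations have norm at most $C(|x|\Gamma+\sqrt\Gamma)$. Hence
$$\frac{|\nabla_up|^2}{p(1-p)}\le\frac{C(1+|x|^2\Gamma)}{L^2},\qquad\frac{|\nabla_wp|^2}{p(1-p)}\le C(1+|x|^2\Gamma).$$

**Information in the transcript.** Let $x_1,\dots,x_n$ be the queries, and put
$$\mathcal I=\sum_{i=1}^n\mathbb E\big[1+|x_i|^2\Gamma(x_i)\big].$$
Let $S_u,S_w$ be the gradients in $u,w$ of the log-likelihood of the answers. They are sums of martingale differences, so
$$\mathbb E|S_u|^2\le C\mathcal I/L^2,\qquad\mathbb E|S_w|^2\le C\mathcal I.$$

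Let $e$ be any unit vector determined by the answers and coins. Gaussian integration by parts gives
$$\mathbb E\langle u,e\rangle^2=1+\mathbb E\big[\langle u,e\rangle\langle S_u,e\rangle\big],$$
and hence $\mathbb E\langle u,e\rangle^2\le2+\mathbb E|S_u|^2$. Applying the same argument to $\sqrt d\,w$, we obtain
$$\mathbb E\langle u,e\rangle^2\le2+\frac{C\mathcal I}{L^2},\qquad\mathbb E\langle w,e\rangle^2\le\frac2d+\frac{C\mathcal I}{d^2}.\tag{14}$$

**Large queries require knowledge of $u$.** For $x\ne0$, write $e=x/|x|$ and set
$$\alpha=\sigma|\langle u,e\rangle|+|\langle v,e\rangle|,\qquad\Xi=\big||v|^2-d\big|+2\sigma|\langle u,v\rangle|+|b'|.$$
Then
$$L\,\Theta(x+v)\ge|x|^2-2\alpha|x|-\Xi\ge\tfrac12|x|^2-2\alpha^2-\Xi.$$
Since $s\chi(s)\le C$, it follows that
$$|x|^2\chi(\Theta(x+v))\le CL+4\alpha^2+2\Xi.$$
We have $\mathbb E\Xi\le Cd^{7/12}\le CL$. Thus $\mathcal I$ is finite, and (14) gives
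$$\mathcal I\le Cn\big(L+\mathcal I/L^2\big).$$
If $n\le cL^2=cd^{4/3}$ with $c$ small, then $\mathcal I\le2CnL\le2Ccd^2$. The second bound in (14) now yields
$$\mathbb E\langle w,\hat\delta\rangle^2\le r^2(2/d+Cc).\tag{15}$$

**The regret.** We have $\mathbb E\sup_{|\delta|\le r}|\Theta(\delta+v)|=O(d^{7/12}/L)=o(1)$, and $|w|\to1$ in $L^1$. Consequently,
$$\mathbb E\sup_{|\delta|\le r}\big|g(x_0+\delta)-\chi(0)\bar\psi(\langle w,\delta\rangle+\phi')\big|=o(1).$$
It follows that $\mathbb E\,\mathrm{OPT}=\chi(0)\,\mathbb E\max_{|s|\le r}\bar\psi(\phi'+s)+o(1)$. By (15), the attack obtains at most $\chi(0)\,\mathbb E\bar\psi(\phi')+C\sqrt c+o(1)$. For small $c$ and large $d$, (13) makes the regret exceed $\epsilon$. ∎

## F Proof of Theorem 3

**A uniform estimate.** Fix $s>0$, a center $x$, and a function $k:\mathbb R^d\to[0,1]$. Suppose that, for $u\sim\mathcal N(0,I)$, we observe $Y\in[0,1]$ with $\mathbb E[Y\mid u]=k(x+su)$. Then
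$$\mathbb Ek(x+\delta+su)=e^{-|\delta|^2/(2s^2)}\,\mathbb E\big[Ye^{\langle\delta,u\rangle/s}\big].$$
Cap $\langle\delta,u\rangle$ from above at a large constant. This changes the right side by an arbitrarily small amount, uniformly over $|\delta|\le r$. The capped exponential is a bounded Lipschitz function of $\langle\delta,u\rangle$.

By symmetrization and the contraction principle [22], the empirical mean over $n$ samples has expected uniform error $O(\sqrt{d/n})$. So $O(d)$ samples suffice to maximize the left side to any fixed accuracy.

**Case 1.** Apply this with $k=f$, $x=x_0$ and $s=1$.

**Case 2.** Choose a small constant $s\le\sigma$. Write $x_0=x'+su'$, where $x'\sim\mathcal D*\mathcal N(0,(\sigma^2-s^2)I)$ and $u'\sim\mathcal N(0,I)$ are independent. The attacker samples $x'$ from its conditional law given $x_0$, which preserves the joint law of $(x',x_0)$. Applying Poincaré to each Taylor coefficient gives
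$$\mathbb E\sup_{|\delta|\le r}|g(x_0+\delta)-g_{s^2}(x'+\delta)|\le s\sum_{j\ge0}\frac{r^j\sqrt{(j+1)!}}{j!}\le Cs.$$
It therefore suffices to maximize $g_{s^2}(x'+\delta)$. The uniform estimate does this with $k=g$ and $x=x'$.

**Lower bounds.** Take $\bar x=0$ and $f(y)=\psi(\langle w,y\rangle+\phi)$, with $\psi,w,\phi$ as in Section E. Replace $f$ by $f^{(m)}$ for large $m$, so that every answer is a bit in both cases.

Given $x_0$ and the coins, the output lies in a fixed set of at most $2^n$ vectors, and this set is independent of $w$. Hence
$$\mathbb E|\langle w,\hat\delta\rangle|\le Cr\sqrt{(n+1)/d}.$$
The last paragraph of Section E, with $\chi\equiv1$, shows that the regret exceeds $\epsilon$ when $n\le cd$ and $d$ is large. ∎
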